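# Regret Bounds for Multilabel Ranking through a Single Descent Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Dembczyński, Kotłowski and Hüllermeier (2012), which bounds the rank regret of a multilabel classifier by the square root of its univariate exponential or logistic regret. Existing arguments condition on the instance and analyze the Bayes-optimal predictions. In this paper, we give a short, self-contained proof that does neither. If some competitor ranks better than the classifier, then moving the classifier's scores along the difference of the two rank vectors lowers the surrogate risk. One Taylor estimate, valid for each example separately, measures the gain, and its expectation yields the theorem. The proof treats both losses at once and gives the optimal constant for every number of labels.

## 1. Introduction

In *multilabel classification* (MLC), an instance may have several relevant labels, and a predictor is often asked to sort all labels by relevance. The *rank loss* charges it for every irrelevant label placed above a relevant one. Because this loss is discontinuous, learning algorithms minimize a convex surrogate, and one needs to know whether doing so leads to a good ranking.

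For the usual pairwise surrogates it need not (Duchi et al., 2010; Gao & Zhou, 2011). Dembczyński et al. (2012) proved that it does for the weighted *univariate* exponential and logistic losses, and they gave explicit regret bounds. Their proof builds a bipartite ranking problem for each instance and then applies a variant of a theorem of Kotłowski et al. (2011), whose adaptation is omitted. Agarwal (2014) later simplified the bipartite theory by viewing scores as estimates of conditional probabilities.

In this paper, we show that the theorem needs neither bipartite ranking nor conditional probabilities. To bound a surrogate regret from below, it is enough to exhibit one classifier with smaller surrogate risk. We write such a classifier down explicitly, using only the given classifier and an arbitrary competitor. No optimal predictor and no Bayes risk has to be computed.

Section 2 fixes the notation. Section 3 contains the proof, and Section 4 compares it with earlier arguments and credits its ingredients. Section 5 concludes.

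## 2. Multilabel Classification

Let $\mathcal X$ be an instance space and $m\ge2$ the number of labels. A labeling is a vector $\boldsymbol y\in\{-1,+1\}^m$, where $y_i=+1$ means that label $i$ is relevant. The pair $(X,\boldsymbol Y)$ has an arbitrary distribution $P$. A classifier is a measurable map $\boldsymbol h:\mathcal X\to\mathbb R^m$, and higher scores are ranked first.

We drop the argument $x$ when it is fixed. Scalar functions act on vectors coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sgn}0=0$.

### 2.1. Loss, Risk and Regret

For a loss $\ell\ge0$, the *risk* and the *regret* of $\boldsymbol h$ are

$$L(\boldsymbol h,P)=\mathbb E[\ell(\boldsymbol Y,\boldsymbol h(X))],\qquad \operatorname{Reg}(\boldsymbol h,P)=L(\boldsymbol h,P)-\inf_{\boldsymbol g}L(\boldsymbol g,P),$$

with the infimum taken over all classifiers. A subscript names the loss.

### 2.2. Rank Loss

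Given weights $0\le w(\boldsymbol y)\le w_{\max}$, the rank loss is

$$\ell_{\rm rnk}(\boldsymbol y,\boldsymbol h)=w(\boldsymbol y)\sum_{(i,j):\,y_i>y_j}\frac{1-\operatorname{sgn}(h_i-h_j)}2 .\tag{1}$$

Thus an inverted pair costs $w(\boldsymbol y)$, and a tied pair costs half as much. Throughout, we write

$$\bar w=\mathbb E[w(\boldsymbol Y)],\qquad K=\frac{m(m^2-1)}6 .$$

## 3. Main Result

The proof rests on two elementary observations. Section 3.1 writes a difference of rank losses as an inner product with $\boldsymbol y$. Section 3.2 writes each surrogate as a smooth term that is free of the label, minus a term linear in the label. Section 3.3 moves the scores so that the two linear terms match.

### 3.1. Rank Loss Differences Are Inner Products

Define the centered rank vector $\boldsymbol r(\boldsymbol h)$ by

$$r_i(\boldsymbol h)=\sum_{j=1}^m\operatorname{sgn}(h_i-h_j).$$

If $\boldsymbol h$ has no ties, then $\boldsymbol r(\boldsymbol h)$ is a permutation of $\boldsymbol u=(1-m,3-m,\dots,m-1)$. Note that $\|\boldsymbol u\|^2=\sum_i(2i-m-1)^2=2K$.

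**Lemma 3.1.** *Let $\boldsymbol g,\boldsymbol h\in\mathbb R^m$ and $\boldsymbol d=\frac14\big(\boldsymbol r(\boldsymbol g)-\boldsymbol r(\boldsymbol h)\big)$. Then*

*(a) $\ell_{\rm rnk}(\boldsymbol y,\boldsymbol h)-\ell_{\rm rnk}(\boldsymbol y,\boldsymbol g)=w(\boldsymbol y)\langle\boldsymbol y,\boldsymbol d\rangle$ for every labeling $\boldsymbol y$;*

*(b) $\langle f(\boldsymbol h),\boldsymbol d\rangle\le0$ for every non-decreasing $f:\mathbb R\to\mathbb R$;*

*(c) $\|\boldsymbol d\|^2\le K/2$.*

*Proof.* For any $\boldsymbol a\in\mathbb R^m$, combining the terms $(i,j)$ and $(j,i)$ gives

$$\langle\boldsymbol a,\boldsymbol d\rangle=\frac14\sum_{(i,j):\,a_i>a_j}(a_i-a_j)\big(\operatorname{sgn}(g_i-g_j)-\operatorname{sgn}(h_i-h_j)\big).$$

For $\boldsymbol a=\boldsymbol y$, each factor $a_i-a_j$ equals $2$, and (a) follows from (1). For $\boldsymbol a=f(\boldsymbol h)$, the condition $a_i>a_j$ forces $\operatorname{sgn}(h_i-h_j)=1$. No term is then positive, which proves (b).

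For (c), break the ties of $\boldsymbol h$ once by increasing index and once by decreasing index. Each tied pair receives opposite signs in the two orders, so $\boldsymbol r(\boldsymbol h)$ is the average of two permutations of $\boldsymbol u$. Hence $\|\boldsymbol r(\boldsymbol h)\|\le\|\boldsymbol u\|$. The same holds for $\boldsymbol g$, so $\|\boldsymbol d\|\le\|\boldsymbol u\|/2$. $\square$

### 3.2. Both Surrogates Have the Same Form

Let $\phi_{\exp}(z)=e^{-z}$ and $\phi_{\log}(z)=\log(1+e^{-z})$.

**Lemma 3.2.** *For $\phi\in\{\phi_{\exp},\phi_{\log}\}$, there are an increasing bijection $\psi:\mathbb R\to\mathbb R$ and a smooth function $F$ with $0\le F''\le1$ such that*

$$\phi(yz)=F(\psi(z))-y\,\psi(z)\qquad\text{for all }y\in\{-1,+1\},\ z\in\mathbb R .$$

*Proof.* Since $e^{-yz}=\cosh z-y\sinh z$, for the exponential loss we take

$$\psi(z)=\sinh z,\qquad F(s)=\sqrt{1+s^2},\qquad F''(s)=(1+s^2)^{-3/2}.$$

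Since $1+e^{-yz}=2\cosh(z/2)\,e^{-yz/2}$, for the logistic loss we take

$$\psi(z)=z/2,\qquad F(s)=\log(2\cosh s),\qquad F''(s)=(\cosh s)^{-2}.\qquad\square$$

### 3.3. Bounding Rank Regret in MLC

The univariate surrogate associated with $\phi$ is

$$\ell_\phi(\boldsymbol y,\boldsymbol h)=w(\boldsymbol y)\sum_{i=1}^m\phi(y_ih_i).$$

**Theorem 3.1.** *For $\phi\in\{\phi_{\exp},\phi_{\log}\}$, every distribution $P$ and every classifier $\boldsymbol h$,*

$$\operatorname{Reg}_{\rm rnk}(\boldsymbol h,P)\le\sqrt{K\,\bar w\,\operatorname{Reg}_\phi(\boldsymbol h,P)} .\tag{2}$$

*In particular, with $C=m\sqrt{m\,w_{\max}}$,*

$$\operatorname{Reg}_{\rm rnk}(\boldsymbol h,P)\le\frac{\sqrt6}4\,C\sqrt{\operatorname{Reg}_{\exp}(\boldsymbol h,P)},\qquad \operatorname{Reg}_{\rm rnk}(\boldsymbol h,P)\le\frac{\sqrt2}2\,C\sqrt{\operatorname{Reg}_{\log}(\boldsymbol h,P)} .\tag{3}$$

*Proof.* We may assume $L_\phi(\boldsymbol h,P)<\infty$, since otherwise the right side of (2) is infinite. Fix any classifier $\boldsymbol g$ and any $t>0$. At each $x$, take $\boldsymbol d$ from Lemma 3.1, put $\boldsymbol s=\psi(\boldsymbol h)$, and define

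$$\boldsymbol h_t=\psi^{-1}(\boldsymbol s+t\boldsymbol d).$$

This is measurable in $x$, so it is a classifier. For every example $(x,\boldsymbol y)$,

$$\begin{aligned}
\ell_\phi(\boldsymbol y,\boldsymbol h)-\ell_\phi(\boldsymbol y,\boldsymbol h_t)
&=w(\boldsymbol y)\Big(t\langle\boldsymbol y,\boldsymbol d\rangle-\sum_i\big[F(s_i+td_i)-F(s_i)\big]\Big)\\
&\ge w(\boldsymbol y)\Big(t\langle\boldsymbol y,\boldsymbol d\rangle-t\langle F'(\boldsymbol s),\boldsymbol d\rangle-\frac{t^2}2\|\boldsymbol d\|^2\Big)\\
&\ge t\big(\ell_{\rm rnk}(\boldsymbol y,\boldsymbol h)-\ell_{\rm rnk}(\boldsymbol y,\boldsymbol g)\big)-\frac{t^2}4K\,w(\boldsymbol y).
\end{aligned}\tag{4}$$

The first line is Lemma 3.2, and the second is Taylor's theorem with $F''\le1$. The third applies parts (a), (b) and (c) of Lemma 3.1 to the three terms in turn. In (b) we use $f=F'\circ\psi$, which is non-decreasing because $F''\ge0$.

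The expectation of the left side of (4) is at most $\operatorname{Reg}_\phi(\boldsymbol h,P)$. Dividing by $t$, we obtain

$$L_{\rm rnk}(\boldsymbol h,P)-L_{\rm rnk}(\boldsymbol g,P)\le\frac{\operatorname{Reg}_\phi(\boldsymbol h,P)}t+\frac{tK\bar w}4 .$$

Taking the supremum over $\boldsymbol g$ and the infimum over $t>0$ gives (2). Finally, (3) follows from $K\bar w\le C^2/6$ and $\frac16<\frac38<\frac12$. $\square$

The bounds (3) are Theorem 3.2 of Dembczyński et al. (2012). Those authors also allow the weaker assumption that $\mathbb E[w(\boldsymbol Y)\mid x]\le w_{\max}$ for all $x$. This case is covered, since we used only $\bar w\le w_{\max}$. The conditional bounds in their proof follow by applying (2) to a distribution concentrated on one instance.

The constant in (2) is smaller than those in (3) by factors of at least $3/2$ and $\sqrt3$, respectively. The next result, which is not needed for the theorem, shows that it cannot be lowered further. Its hypothesis holds for unit weights and for the usual normalization by the number of compared pairs.

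**Proposition 3.1.** *Suppose that $w(\boldsymbol y)>0$ for every non-constant labeling $\boldsymbol y$. Then, for either surrogate, (2) fails for some $P$ and $\boldsymbol h$ if $K$ is replaced by a smaller number.*

*Proof.* Take a single instance and a small $\varepsilon>0$. Let $\boldsymbol v^k$ be the labeling whose only relevant label is $k$. Let $Q$ place mass $\frac1{2m}\pm\frac{\varepsilon u_k}4$ on $\pm\boldsymbol v^k$ for each $k$, adding masses if labelings coincide. Since $\sum_ku_k=0$, the mean of $Q$ is $\varepsilon\boldsymbol u$. Choose $P$ proportional to $Q/w$ on the support of $Q$, so that $\mathbb E[w(\boldsymbol Y)\boldsymbol Y]=\bar w\varepsilon\boldsymbol u$.

Set $\boldsymbol h=\psi^{-1}(-\varepsilon^2\boldsymbol u)$ and $\boldsymbol g=\boldsymbol u$. Then $\boldsymbol d=\boldsymbol u/2$, and Lemma 3.1(a) gives

$$\operatorname{Reg}_{\rm rnk}(\boldsymbol h,P)\ge\bar wK\varepsilon .$$

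The surrogate risk of $\psi^{-1}(\boldsymbol s)$ is $\bar w\sum_i\big(F(s_i)-\varepsilon u_is_i\big)$. Both functions $F$ are convex and satisfy $F'(s)=s+O(s^3)$. The $i$-th summand is therefore minimized at $s_i=\varepsilon u_i+O(\varepsilon^3)$, with value $F(0)-\varepsilon^2u_i^2/2+O(\varepsilon^4)$. At $s_i=-\varepsilon^2u_i$ its value is $F(0)+O(\varepsilon^3)$. Hence

$$\operatorname{Reg}_\phi(\boldsymbol h,P)=\bar w\big(K\varepsilon^2+O(\varepsilon^3)\big).$$

It follows that $\operatorname{Reg}_{\rm rnk}^2/(\bar w\operatorname{Reg}_\phi)\ge K-O(\varepsilon)$, and we let $\varepsilon\to0$. $\square$

## 4. Relationship to Prior Work

The simplest earlier route we know to bounds of the form (3) keeps the reduction of Dembczyński et al. (2012) and replaces their bipartite theorem with that of Agarwal (2014) on *strongly proper* losses. With Agarwal's stated constants, it gives $\sqrt2/2$ for both losses, so it needs sharpening to reach the exponential bound in (3). Written out in full, it has five steps, which compare with our proof as follows.

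| Step of the earlier proof | In the present proof |
|---|---|
| Condition on $x$, form weighted marginals, and build a bipartite problem | Not needed |
| Find the Bayes ranker, derive a regret formula, and bound it by a probability estimation error | Replaced by Lemma 3.1, which involves no distribution |
| Find the conditional minimizer and Bayes risk of each surrogate, allowing infinite scores | Not needed |
| Show that this Bayes risk is strongly concave, and deduce a quadratic regret bound from the representation of proper losses | Replaced by Lemma 3.2 and Taylor's theorem, applied to the loss itself |
| Integrate over $x$ with Jensen's inequality | Replaced by linearity of expectation |

The two arguments are related, since $F''\le1$ is the convex dual of strong properness. The saving comes from working only with the loss itself, where nothing has to be minimized and (4) holds example by example.

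More general theories also work with conditional risks. Calauzènes et al. (2013) derive regret bounds for position-based ranking measures. Nowak-Vila et al. (2019) and Blondel (2019) treat target losses that decompose as inner products, by expressing the conditional surrogate regret as a Bregman or Fenchel–Young divergence. Supplied with the rank vectors of Section 3.1 and a reweighting by $w$, their scheme also yields the constant $K$. The improved constant is thus a by-product of using rank vectors, and our main contribution is the direct proof through (4).

The ingredients of that proof are known. Lemma 3.1(a) is a form of the rank-sum identity of Mann & Whitney (1947), and part (b) is a case of the rearrangement inequality. Lemma 3.2 is the canonical-link parametrization of proper losses (Buja et al., 2005; Reid & Williamson, 2010). Turning correlation with a residual into a decrease of a smooth loss is the standard progress argument of gradient descent and boosting. The closest use we know is by Błasiok et al. (2023), who perturb the canonical parameter to bound calibration error. Comparing with an arbitrary competitor through such correlations is central to the work of Gopalan et al. (2023). We have not found these ideas combined with the direction $\boldsymbol r(\boldsymbol g)-\boldsymbol r(\boldsymbol h)$ to prove a ranking regret bound.

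## 5. Conclusions

We have derived the regret bounds for univariate exponential and logistic losses in multilabel ranking from a single inequality that holds for each example. The distribution enters only through one expectation at the end, so label dependence, weights and degenerate conditional probabilities need no separate treatment. The same calculation replaces the maximal weight by the mean weight and gives the optimal constant $\sqrt{m(m^2-1)/6}$.
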